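# Saturation of Maximum Likelihood Kernel Estimators with Spline Kernels, and the Cost of Running the Baum Welch Algorithm to Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We bound the accuracy of univariate kernel density estimators whose weights are trained by maximum likelihood, with or without the penalty of Micchelli and Olsen. The kernel is proportional to $(1-x^2)_+^m$ for an integer $m\ge1$, and error is measured in $L^2$ with weight $1+x^2$. Put $\alpha=(m+1)/(2m+3)$.

For every density with $m+2$ derivatives in this space, the error is of order at least $(nh)^{-\alpha}$ in probability, simultaneously for all small bandwidths $h\ge n^{\gamma-1}$, where $\gamma>0$ is arbitrary. Unless the density is itself a mixture of the kernel at some bandwidth, no bandwidth rule attains $n^{-\alpha}$. For $m=1$ and such densities with finite variance, the trained estimator is therefore worse than the untrained Parzen estimator by an unbounded factor. For a normal density, the error at the best bandwidth has exact order $(\sqrt{\log n}/n)^\alpha$, and $\lceil m/2\rceil$ Baum Welch steps do better by a power of $n$.

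## BACKGROUND

### 1. Field

This paper concerns nonparametric density estimation and, in particular, lower bounds for kernel estimators with weights chosen by likelihood.

### 2. Background Description

The Parzen estimator gives all observations the same weight. An alternative is to choose the weights by maximizing the likelihood, or a penalized likelihood, over the simplex, see C. A. Micchelli and P. A. Olsen, U.S. Patent 6,374,216 B1, 2002. They compute the maximum likelihood weights by the Baum Welch algorithm. In their univariate experiments the result follows peaks more closely than the Parzen estimator but oscillates more. Two spline kernels, of degrees two and four, appear inferior to the gaussian kernel. No error rates are given. We ask how accurate the method can be with these kernels when the density is smooth and the bandwidth is chosen perfectly.

Maximum likelihood over mixtures of a scaled kernel is known as the convolution sieve, see S. Geman and C.-R. Hwang, *Ann. Statist.* 10, 1982. For a study of its practical performance, see M. C. Jones and D. A. Henderson, "Maximum likelihood kernel density estimation: on the potential of convolution sieves," *Comput. Statist. Data Anal.* 53, 2009. For a correctly specified gaussian mixture with light tails, the rate is nearly parametric, cf. S. Ghosal and A. W. van der Vaart, *Ann. Statist.* 29, 2001; X. Wang and Z. Li, "Sharp Hellinger risk of the multivariate Gaussian NPMLE," arXiv:2611.31728. Upper bounds for the Laplace kernel are in C. Scricciolo, *Stat. Methods Appl.* 27, 2018.

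The closest results come from estimation under shape constraints, where $(m+1)/(2m+3)$ is the exponent for $(m+1)$-monotone densities. The pointwise limit for convex densities is due to P. Groeneboom, G. Jongbloed and J. A. Wellner, *Ann. Statist.* 29, 2001. It was extended to higher orders, subject to a conjecture on spline interpolation, by F. Balabdaoui and J. A. Wellner, *Ann. Statist.* 35, pp. 2536–64, 2007. A global upper bound is in F. Gao and J. A. Wellner, *Sci. China Ser. A* 52, 2009.

In those models the mixing measure can be recovered locally by differentiating the density. For a compactly supported spline kernel this is impossible, because the kernel annihilates infinitely many sinusoids. Moreover, our density need not belong to the model, and the bandwidth may depend arbitrarily on the data. We know of no earlier lower bound on the stochastic error in this setting.

## SUMMARY

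Fix an integer $m\ge1$. Let $k(x)=b(1-x^2)_+^m$ have integral one, and put $k_h(x)=k(x/h)/h$. Up to scaling, $m=1,2$ give the spline kernels of Micchelli and Olsen. Let $x_1,\dots,x_n$ be independent with density $p$, and let $K=\{k_h(x_i-x_j)\}$. To a vector $c$ in the standard simplex $S^n$ we attach

$$G=\sum_i c_i\delta_{x_i},\qquad f=k_h*G .$$

We call $f$ *trained*, and write $f\in\mathcal F_h$, if $c$ maximizes over $S^n$ one of the functions

$$M_K(c)=\prod_i(Kc)_i,\qquad P_K(c)=M_K(c)\exp(-\tfrac12c^TKc).$$

The maximizer need not be unique. We set

$$\|u\|_*^2=\int(1+x^2)u(x)^2dx,\qquad E_n=\inf_{h>0}\ \inf_{f\in\mathcal F_h}\|f-p\|_*,\qquad \alpha=\frac{m+1}{2m+3}.$$

Thus $E_n$ is the error when the bandwidth is chosen with knowledge of both the sample and $p$. We call $p$ *regular* if its weak derivatives satisfy $\|p^{(j)}\|_*<\infty$ for $0\le j\le m+2$.

Theorem 1 gives the lower bound $(nh)^{-\alpha}$ at every regular density, uniformly for $n^{\gamma-1}\le h\le h_0$. Theorem 2 shows that $n^\alpha E_n\to\infty$ for regular $p$ outside the model. It also yields a density for which training with $m=1$ lowers the Parzen exponent from $2/5$ to at most $4/11$. Theorem 3 gives a matching upper bound for finite gaussian mixtures and finds the exact order of $E_n$ when there is a single narrowest component. Theorem 4 treats the same mixtures after a fixed number of Baum Welch steps.

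The lower bound compares two facts about the gradient of the likelihood. If $f$ is very close to $p$, sampling noise forces the gradient to oscillate. On the other hand, the gradient is essentially nonpositive and vanishes on the support of $G$, and we show that this forces it to be small.

## DETAILED DESCRIPTION

### The Stationary Equations

Throughout, $p$ is regular. In particular it is bounded, Lipschitz and of class $C^{m+1}$. We write $\mu$ for its measure, $\mu_n$ for the empirical measure, and $\mu(v)$, $\mu_n(v)$ for integrals. Note that $\|u\|_1\le\sqrt\pi\,\|u\|_*$.

Fix $\gamma\in(0,1)$. Unless stated otherwise, $n$ is large and $n^{\gamma-1}\le h\le1$. The positive constants $C,\kappa$ may change from line to line but never depend on $n$, $h$ or the sample. Put

$$N=nh,\quad \delta=N^{-1/(2m+3)},\quad \varepsilon=\delta^{m+1}=N^{-\alpha},\quad q=\frac{2m+1}{2m+2},\quad L=(\log n)^2 .$$

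Then

$$(N\delta)^{-1/2}=\varepsilon,\qquad N^{-1/2}=\varepsilon^{2-q},\qquad N^{-1}=\delta\varepsilon^2. \tag{1}$$

Hence $L^j/N=o(\varepsilon^2)$ for each fixed $j$, uniformly in $h$.

With probability tending to one,

$$|\mu_n(J)-\mu(J)|\le\tfrac12\mu(J)+L/n\quad\text{for all intervals }J. \tag{2}$$

To see this, apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are quantiles of orders $i/n$, and use monotonicity for the others. We work on this event.

For $f\in\mathcal F_h$, define the usual gradient function, cf. B. G. Lindsay, *Ann. Statist.* 11, 1983,

$$D(\theta)=\int\frac{k_h(x-\theta)}{f(x)}\,d\mu_n(x)-1 .$$

It is well defined because $f$ is positive at the data. At a maximum of $P_K$, the Lagrange conditions read $nD(x_j)\le(Kc)_j-c^TKc$, with equality if $c_j>0$. For $M_K$ the right side is zero. Since $0\le K_{ij}\le b/h$, in both cases

$$D(x_j)\le b/N\ \text{ for all }j,\qquad |D|\le b/N\ \text{ on the support of }G. \tag{3}$$

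Also, for any finite signed measure $\nu$ and $u=k_h*\nu$,

$$\int D\,d\nu=\mu_n(u/f)-\int u. \tag{4}$$

The derivatives of $k$ through order $m$ are bounded, and

$$k^{(m+1)}=b_-\delta_{-1}+b_+\delta_1+\text{(a bounded function supported in }[-1,1]),\qquad b_\pm\ne0. \tag{5}$$

Call $v$ *tame* if $|v^{(j)}|\le Ch^{-j}$ for $0\le j\le m$ and $v^{(m+1)}$ is a measure with variation at most $Ch^{-m}$ on each interval of length $h$. We use the same term for functions on a subinterval. By (5), $k_h*\nu$ is tame if $\nu$ has variation at most $Ch$ on each interval of length $h$. Products of tame functions are tame, as is the reciprocal of a tame function bounded below by $\kappa$.

Call a point $y$ *well sampled* if $Np(y)\ge L^2$ and $p(y)/2\le p\le2p(y)$ on $[y-6h,y+6h]$.

**Lemma 1:** Let $f\in\mathcal F_h$. For every interval $J$,

$$G(J)\le2\mu_n(J+[-h,h]). \tag{6}$$

If $y$ is well sampled, then $f/p(y)$ is tame and at least $\kappa$ on $[y-2h,y+2h]$, and

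$$D(y)\le \frac{CL}{Np(y)}. \tag{7}$$

**Proof:** The function $\int_Jk_h(x-\theta)\,dG(\theta)$ is at most $f(x)$ and vanishes outside $J+[-h,h]$. Therefore

$$\int_J(1+D)\,dG\le\mu_n(J+[-h,h]), \tag{8}$$

and (3) gives (6). By (2) and (6), $G([y-5h,y+5h])\le Chp(y)$. So $f/p(y)$ is tame on $[y-4h,y+4h]$, and in particular $|f'|\le Cp(y)/h$ there.

Put $\ell=8L/(np(y))\le8h/L$. By (2), every interval $J\subset[y-6h,y+6h]$ of length at least $\ell$ has $\mu_n(J)\ge p(y)|J|/8$. Given $|x-y|\le2h$, apply (3) at a data point within $\ell$ of $x$. This yields

$$\frac1h\int_{[x,x+h/2]}\frac{d\mu_n}{f}\le C. \tag{9}$$

Suppose $f(x)\le2^{-i_0}p(y)$ for a fixed integer $i_0$. For $1\le i\le i_0$, the interval $(x+2^{-i-1}h,x+2^{-i}h]$ has empirical mass at least $2^{-i-4}hp(y)$, and $f\le C2^{-i}p(y)$ on it. Each of these intervals contributes at least $\kappa$ to (9). This is impossible for a sufficiently large constant $i_0$, which proves the lower bound on $f$.

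That lower bound and (2) imply $|D'|\le C/h$ on $[y-h,y+h]$. There is a data point within $\ell$ of $y$, so $D(y)\le b/N+C\ell/h$. This is (7). ∎

We next bound the empirical process on tame functions. Inequalities of this type are familiar, cf. E. Mammen and S. van de Geer, "Locally adaptive regression splines," *Ann. Statist.* 25, 1997. We need one that is uniform in $h$.

**Lemma 2:** Assume one of the following:

(a) $S$ is a fixed compact interval on which $p>0$;

(b) $p$ is a finite gaussian mixture, $S=[-R,R]$ with $R=A\sqrt{\log n}$ for a constant $A$, and $h\le1/R$.

Fix the constant in the definition of tameness. There are random variables $B_n\ge1$, bounded in probability, such that for all admitted $h$ and all tame $v$ supported in $S$,

$$|(\mu_n-\mu)(v)|\le B_n\left(\varepsilon^{2-q}\|v\sqrt p\|_2^{\,q}+L^2/N\right). \tag{10}$$

**Proof:** Let $W$ be a two-sided Brownian motion. Suppose $w$ is supported in $[i-1,i+1]$, where $i$ is an integer, and $w^{(m+1)}$ is a measure of total variation $V$. We interpret $\int w\,dW$ as $-\int w'W$. We claim that, simultaneously for all such $w$,

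$$\Big|\int w\,dW\Big|\le H_i\|w\|_2^{\,q}V^{1-q}, \tag{11}$$

where the $H_i$ are identically distributed with finite mean.

Use a compactly supported $C^1$ orthonormal wavelet basis with $m+1$ vanishing moments, see I. Daubechies, *Comm. Pure Appl. Math.* 41, 1988. Include the scaling functions in level zero. At level $j\ge0$, only $O(2^j)$ basis functions meet $[i-1,i+1]$. Let $w_j$ and $\xi_j$ be the corresponding coefficient vectors of $w$ and $dW$.

The entries of $\xi_j$ are independent standard normals. Thus $2^{-j}\|\xi_j\|_4^4$ has bounded mean and standard deviation $O(2^{-j/2})$. It follows that $H=\sup_j2^{-j/4}\|\xi_j\|_4$ has a finite fourth moment.

Integration by parts gives $\|w_j\|_1\le C2^{-j(m+1/2)}V$; at level zero we use $\|w\|_\infty\le CV$. In particular, the differentiated wavelet series converges in $L^1$, so it may be integrated against $W$ term by term. The Cauchy–Schwarz inequality, and Hölder's inequality with $\|w_j\|_{4/3}^2\le\|w_j\|_1\|w_j\|_2$, give

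$$|w_j^T\xi_j|\le CH\min\left\{2^{j/2}\|w\|_2,\ 2^{-jm/2}(V\|w\|_2)^{1/2}\right\}.$$

Summing on either side of $2^{j(m+1)}=V/\|w\|_2$ proves (11).

Let $F,F_n$ be the distribution functions of $\mu,\mu_n$. The sample can be realized together with a Brownian bridge $B$ so that

$$\sup|F_n-F-n^{-1/2}B\circ F|=O_P(n^{-1}\log n),$$

see J. Komlós, P. Major and G. Tusnády, *Z. Wahrsch. Verw. Gebiete* 32, pp. 111–31, 1975. After enlarging the probability space, we may write $B(F(x))=\int_{-\infty}^x\sqrt p\,dW-F(x)Y$, where $Y=\int\sqrt p\,dW$. Integration by parts gives, uniformly in $v$,

$$(\mu_n-\mu)(v)=n^{-1/2}\Big(\int v\sqrt p\,dW-Y\mu(v)\Big)+O_P(n^{-1}\log n)\|v'\|_1 .$$

Here $\|v'\|_1\le C|S|/h$ and $|\mu(v)|\le\|v\sqrt p\|_2\le C\|v\sqrt p\|_2^q$. So the last two terms obey (10).

Split $v\sqrt p$ by a smooth, translation invariant partition of unity subordinate to the intervals $[i-1,i+1]$. Let $p_i$ be the maximum of $p$ on the $i$-th interval. In both cases $|p^{(j)}|\le Ch^{-j}p$ on $S$ for $j\le m+1$, so the $i$-th piece has $V\le C\sqrt{p_i}\,h^{-m-1}$. By (11),

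$$\Big|\int v\sqrt p\,dW\Big|\le Ch^{-1/2}\|v\sqrt p\|_2^q\sum_iH_i\,p_i^{(1-q)/2}.$$

In case (a) the sum has a fixed finite number of terms. In case (b) it has finite mean even when taken over all integers. Now use (1). ∎

### Localizing a Spline Mixture

The Fourier transform $\hat k(\omega)$ is a multiple of $\omega^{-m-1/2}J_{m+1/2}(\omega)$, where $J_{m+1/2}$ is the Bessel function. Its real zeros $\pm z_1,\pm z_2,\dots$ are simple. As $\omega\to+\infty$,

$$\hat k(\omega)=A_m\omega^{-m-1}\cos\big(\omega-(m+1)\pi/2\big)+O(\omega^{-m-2}),\qquad A_m\neq0,$$

and the same holds for $\hat k'$ with $-\sin$ in place of $\cos$. Write $\Lambda(\omega)=(1+|\omega|)^{-m-1}$, and let $d(\omega)$ be the distance from $\omega$ to the set of zeros. These facts give

$$|\hat k(\omega)|\ge\kappa\Lambda(\omega)d(\omega),\qquad|\hat k'(\omega)|\le C\Lambda(\omega). \tag{12}$$

Convolution with $k_h$ annihilates $\cos(z_jx/h)$, so closeness of $k_h*G$ to $p$ on an interval does not determine $G$ there. Nevertheless, $G$ can be replaced on an interval by a positive density, at a cost proportional to the global error. The proof uses the commutator of convolution with a cutoff. Such a commutator also appears in "Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models," arXiv:2612.29396.

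**Lemma 3:** Let $I$ be a compact interval on which $p>0$, and let $\chi$ be a smooth function supported in $I$. There are $h_0,\eta_0\in(0,1]$ with the following property. If $0<h\le h_0$, $0<\eta\le\eta_0$, and $G$ is any probability measure with $\|k_h*G-p\|_*\le\eta$, then there is a function $g$ such that

$$\kappa\le g\le C\ \text{ on }I,\qquad\|k_h*(\chi\,(G-g\,dx))\|_2\le C\eta .$$

**Proof:** Let $\nu$ be a finite signed measure with $\|k_h*\nu\|_*<\infty$. The function $\Phi(\omega)=\hat k(h\omega)\hat\nu(\omega)$ belongs to the Sobolev space $H^1$ and vanishes at the points $\pm z_j/h$.

Hardy's inequality states that $\int_0^a|u(t)/t|^2dt\le4\int_0^a|u'|^2$ when $u(0)=0$. Apply it to $\Phi$ on both halves of each gap between these points. With (12) and Plancherel's theorem, we obtain

$$h\,\|\Lambda(h\,\cdot)\hat\nu\|_2\le C\|\Phi'\|_2\le C\|k_h*\nu\|_* . \tag{13}$$

For $|h\omega|\le z_1/2$ we have $|\hat\nu|\le C|\Phi|$. For all other $\omega$ we have $\Lambda(\omega)\le Ch\Lambda(h\omega)$. Hence also

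$$\|\Lambda\hat\nu\|_2\le C\|k_h*\nu\|_* . \tag{14}$$

The Fourier transform of $k_h*(\chi\nu)-\chi\,(k_h*\nu)$ is

$$\frac1{2\pi}\int\hat\chi(\xi)\,\big[\hat k(h\omega)-\hat k(h(\omega-\xi))\big]\,\hat\nu(\omega-\xi)\,d\xi .$$

By (12), the bracket has modulus at most $Ch(1+|\xi|)^{m+2}\Lambda(h(\omega-\xi))$. This supplies the factor $h$ needed in (13). Minkowski's inequality therefore gives

$$\|k_h*(\chi\nu)\|_2\le C\|k_h*\nu\|_* . \tag{15}$$

Now choose a real even Schwartz function $\psi$ whose transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\psi_t(x)=\psi(x/t)/t$. For $t\le1$, convolution with $\psi_t$ is uniformly bounded in $\|\cdot\|_*$. All moments of $\psi$ of positive order vanish, so Taylor's formula gives $\|p-p*\psi_t\|_*\le Ct^{m+2}$. Consequently

$$\|k_h*(G-G*\psi_t)\|_*\le C(\eta+t^{m+2}). \tag{16}$$

Let $t_*$ be the least power of two with $t_*^{m+2}\ge\eta$, and set $g=G*\psi_{t_*}$. The required $L^2$ estimate follows from (15) and (16).

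It remains to bound $g$. For $t_*\le t\le1/2$, the function $G*(\psi_t-\psi_{2t})$ has spectrum in $[-2/t,2/t]$. By the Cauchy–Schwarz inequality, (14) and (16), its maximum norm is at most

$$Ct^{-1/2}\,t^{-m-1}\,t^{m+2}=Ct^{1/2}.$$

Summing over dyadic scales gives $\|g-G*\psi_t\|_\infty\le Ct^{1/2}$ for dyadic $t\in[t_*,1]$. Now compare $G*\psi_t$ successively with $k_h*G*\psi_t$, $p*\psi_t$ and $p$. This gives

$$\|g-p\|_\infty\le C\big(t^{1/2}+ht^{-2}+\eta t^{-1/2}\big).$$

Fix $t$ small, and then take $h_0,\eta_0$ so small that $t_*\le t$ and the right side is below $\frac12\min_Ip$. ∎

### Lower Bounds for Maximum Likelihood Estimators

We say that $T_n$ is bounded away from zero in probability if $1/T_n$ is bounded in probability.

**Theorem 1:** Let $p$ be regular. There is an $h_0>0$ such that, for every $\gamma\in(0,1)$,

$$T_n=\inf_{n^{\gamma-1}\le h\le h_0}\ \inf_{f\in\mathcal F_h}\ (nh)^\alpha\|f-p\|_*$$

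is bounded away from zero in probability.

For the proof, fix a compact interval $I$ on which $p>0$. Fix also a smooth function $0\le\chi\le1$, supported in the interior of $I$ and equal to one on an interval $I_0$ of positive length. Take $h_0$ as in Lemma 3. Decrease it so that the $3h_0$-neighborhood of the support of $\chi$ lies in $I$ and, for large $n$, all points of $I$ are well sampled. We first show that an accurate estimator has a large gradient.

**Lemma 4:** With probability tending to one, for all $n^{\gamma-1}\le h\le h_0$ and all $f\in\mathcal F_h$,

$$\int_{I_0}|D|\ge\kappa\varepsilon^2-C\varepsilon\|f-p\|_* .$$

**Proof:** Put $s=h\delta$. Choose a nonzero smooth $\varphi$ supported in $(0,1)$. Let $y_0$ be the left endpoint of $I_0$. For $0\le j<\lfloor|I_0|/s\rfloor$, define

$$y_j=y_0+js,\qquad\varphi_j(x)=\varphi\big((x-y_j)/s\big),\qquad U_j=h^{m+1}k_h*\varphi_j^{(m+1)} .$$

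By (5),

$$U_j(x)=b_-\varphi_j(x+h)+b_+\varphi_j(x-h)+O(\delta)\,\mathbf 1\{|x-y_j|\le2h\}.$$

It follows that

$$\int U_j=0,\qquad\kappa s\le\int U_j^2\le Cs,\qquad\sum_j|U_j|\le C\,\mathbf 1_I. \tag{17}$$

The functions $s^{m+1}\varphi_j^{(m+1)}$ are uniformly bounded and have disjoint supports in $I_0$. Their convolutions with $k_h$ are $\varepsilon U_j$. Since $f,p\ge\kappa$ on $I$, equations (4) and (17) give

$$C\int_{I_0}|D|\ \ge\ \varepsilon\sum_j|\mu_n(U_j/f)|\ \ge\ \varepsilon\,\Sigma(h)-C\varepsilon\,\mu_n(|f-p|\mathbf 1_I), \tag{18}$$

where $\Sigma(h)=\sum_j|\mu_n(U_j/p)|$.

Partition $I$ into intervals $J$ of length comparable to $L/n$. By (2), each has $\mu_n(J)\le C|J|$. On $I$, the function $f-p$ has Lipschitz constant $C/h$. Hence

$$\mu_n(|f-p|\mathbf 1_I)\le C\|f-p\|_1+CL/N .$$

It remains to prove that $\Sigma(h)\ge\kappa\varepsilon$ uniformly in $h$.

By (17), $\mu_n(U_j/p)$ has mean zero and variance comparable to $s/n$. Its fourth moment is at most $C(s^2/n^2+s/n^3)\le Cs^2/n^2$, because $ns\ge1$. The inequality $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}$ then gives

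$$\mathbb E\,\Sigma(h)\ge\kappa s^{-1}\sqrt{s/n}=\kappa\varepsilon .$$

Changing one observation changes $\Sigma(h)$ by at most $C/n$. By McDiarmid's bounded differences inequality, the probability that $\Sigma(h)$ is below half its mean is at most

$$\exp(-\kappa n\varepsilon^2)\le\exp(-\kappa n^{1/(2m+3)}).$$

Finally, $U_j(x)=\int\varphi_j(x-ht)\,k^{(m+1)}(dt)$ has its $h$-derivative bounded by a fixed power of $n$. The number of indices $j$ is nonincreasing in $h$. So there is a grid of polynomially many bandwidths such that $\Sigma(h)\ge\Sigma(h')-1/n$, where $h'$ is the next grid point above $h$. A union bound over the grid completes the proof. ∎

**Proof of Theorem 1:** We work on the events of (2) and Lemma 4. Suppose that for some admitted $h$ and $f\in\mathcal F_h$ we have $\|f-p\|_*\le a\varepsilon$, where $0<a\le1$. Apply Lemma 3 with $\eta=a\varepsilon$, and put

$$\nu=\chi\,(G-g\,dx),\qquad u=k_h*\nu .$$

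Then $u$ is supported in $I$ and $\|u\|_2\le Ca\varepsilon$. We estimate $\int D\,d\nu$ from both sides.

By (3), $|\int\chi D\,dG|\le b/N$. By (7), $-D\ge|D|-CL/N$ on $I$. Since $\kappa\le g\le C$ there, Lemma 4 gives

$$\int D\,d\nu\ \ge\ \kappa\int_{I_0}|D|-CL/N\ \ge\ \kappa\varepsilon^2-Ca\varepsilon^2-CL/N. \tag{19}$$

By (2) and (6), $\nu$ has variation at most $Ch$ on each interval of length $h$. Thus $u$ is tame, and by Lemma 1 so is $u/f$. Equation (4) and Lemma 2(a) give

$$\begin{aligned}\int D\,d\nu&=(\mu_n-\mu)(u/f)+\int\frac{u\,(p-f)}f\\&\le CB_n\big(a^q\varepsilon^2+L^2/N\big)+Ca^2\varepsilon^2.\end{aligned} \tag{20}$$

Combine (19) and (20), divide by $\varepsilon^2$ and use (1). The result is

$$\kappa\le CB_n\big(a^q+L^2n^{-\gamma/(2m+3)}\big).$$

Given $B_*$, this is false on the event $B_n\le B_*$ when $a$ is a small enough constant and $n$ is large. Since $B_n$ is bounded in probability, the theorem follows. ∎

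We now allow all bandwidths. Every mixture $f=k_h*G$ has $\hat f(z_j/h)=0$ for all $j$, and therefore

$$\sqrt\pi\,\|f-p\|_*\ge|\hat p(z_1/h)|. \tag{21}$$

The same observation shows that the hypothesis of part (i) below holds whenever $\hat p$ has only finitely many real zeros.

**Theorem 2:** Let $p$ be regular.

(i) If $p$ is not of the form $k_h*G$ for any $h>0$ and any probability measure $G$, then $n^\alpha E_n\to\infty$ in probability.

(ii) If $|\hat p(\omega)|\ge\kappa(1+|\omega|)^{-\beta}$ for all $\omega$, then $n^{\alpha\beta/(\alpha+\beta)}E_n$ is bounded away from zero in probability.

**Proof:** Take $\gamma=1/(6m)$. We first show that, for any data and any $c\in S^n$,

$$\|f-p\|_*\ge\kappa n^{-1/3}\qquad\text{when }0<h\le n^{\gamma-1}. \tag{22}$$

Put $\ell=|I|/(16mn)$. Consider those $x$ for which $[x,x+2m\ell]$ lies in $I$ and contains none of the $2n$ points $x_i\pm h$. They form a set of measure at least $|I|/2$. On such an interval $f$ is a polynomial of degree at most $2m$, and

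$$|f^{(2m)}|=(2m)!\,b\,h^{-2m-1}G([x-h,x+h])\ge h^{-2m}f(x).$$

Its forward difference of order $2m$ and step $\ell$ therefore has modulus at least $(\ell/h)^{2m}f(x)\ge\kappa n^{-1/3}f(x)$. The same difference of $p$ is $O(1/n)$. Treating the cases $f(x)\le p(x)/2$ and $f(x)>p(x)/2$ separately, we obtain

$$\sum_{i=0}^{2m}|(f-p)(x+i\ell)|\ge\kappa n^{-1/3}.$$

Integration in $x$ proves (22).

For (i), fix $0<h_1\le h_0$. Let $\Delta(h_1)$ be the infimum of $\|k_h*G-p\|_*$ over all $h\ge h_1$ and all probability measures $G$. We claim that it is positive. Otherwise a sequence of such mixtures converges to $p$ in $L^1$. The bandwidths are bounded, since $k_h*G\le b/h$. The mixing measures are then tight, and a subsequential limit represents $p$ as a mixture, contrary to the hypothesis.

We conclude that

$$n^\alpha E_n\ge\min\left\{\kappa n^{\alpha-1/3},\ T_nh_1^{-\alpha},\ n^\alpha\Delta(h_1)\right\}.$$

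Here $\alpha\ge2/5$, and $T_n$ does not depend on $h_1$. Since $h_1$ is arbitrarily small, Theorem 1 proves (i).

For (ii), use (21) when $h\ge n^{-\alpha/(\alpha+\beta)}$, and Theorem 1 or (22) for smaller $h$. Regularity forces $\beta>m+5/2$. Thus $\alpha\beta/(\alpha+\beta)>1/3$, and (22) is strong enough. ∎

Suppose $p$ is regular and has finite variance. The usual bias and variance calculation bounds the mean square error of the Parzen estimator in $\|\cdot\|_*$ by $C(h^4+1/(nh))$. Its error at $h=n^{-1/5}$ is therefore $O_P(n^{-2/5})$. Under (i), with $m=1$, the ratio of $E_n$ to this error tends to infinity in probability.

The loss can be a power of $n$. The density $p(x)=x_+^3\exp(-x)/6$ is regular for $m=1$, and $|\hat p(\omega)|=(1+\omega^2)^{-2}$. By (ii), no bandwidth gives the trained estimator a rate better than $n^{-4/11}$.

### The Exact Rate for Gaussian Mixtures

The simulated examples displayed by Micchelli and Olsen are gaussian mixtures. For these densities Theorem 1 is sharp.

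**Theorem 3:** Let $p$ be a finite mixture of normal densities. There is an $a_0>0$ such that, for every $\gamma\in(0,1)$,

$$\sup_{n^{\gamma-1}\le h\le a_0/\sqrt{\log n}}\ \sup_{f\in\mathcal F_h}\ (nh)^\alpha\|f-p\|_*$$

is bounded in probability. If exactly one component has the least variance, then

$$\big(n/\sqrt{\log n}\,\big)^{\alpha}E_n$$

is both bounded and bounded away from zero in probability.

**Proof:** Let $R=A\sqrt{\log n}$, with $A$ so large that $(1+x^2)p(x)\le n^{-2}$ for $|x|>R/2$ and $\mu\{|x|>R/2\}\le n^{-2}$. With probability tending to one, all data lie in $[-R/2,R/2]$.

On $[-R,R]$ we have $|p^{(j)}|\le C_jR^jp$. Take $a_0\le1/A$ so small that $p$ varies by a factor of at most two on each subinterval of length $12h$. Put $\tau=L^2/N$. For large $n$ the set $J=\{p\ge\tau\}$ is an interval of well sampled points.

We first dispose of the tails. The set $\{p\le3\tau\}$ consists of two half-lines, so by (2) its masses under $\mu$ and $\mu_n$ are at most $CR\tau$. By (2) and (6),

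$$f\le C(p+L/N),\qquad f=0\ \text{ outside }[-R,R]. \tag{23}$$

The contribution of this set to $\|f-p\|_*^2$ is therefore at most $CR^3\tau^2+n^{-2}=o(\varepsilon^2)$.

Next we construct a competing mixture. Choose $\rho>0$ so that $|1/\hat k(z)-1|\le1/4$ for complex $|z|\le2\rho$. Define a real function $g$ by

$$\hat g(\omega)=\frac{\hat p(\omega)}{\hat k(h\omega)}\,\mathbf 1\{|\omega|\le\rho/h\}.$$

We claim that, if $a_0$ is small enough,

$$\|k_h*g-p\|_\infty\le n^{-2},\qquad|g-p|\le p/3+n^{-2}\ \text{ on }[-R,R]. \tag{24}$$

The first bound follows from the gaussian decay of $\hat p$. For the second, consider a component with variance $\sigma^2$, and let $y$ be the displacement of $x$ from its mean. Apart from its weight, it contributes to $g(x)$ the integral

$$\frac1{2\pi}\int_{-\rho/h}^{\rho/h}\frac{\exp(i\omega y-\sigma^2\omega^2/2)}{\hat k(h\omega)}\,d\omega .$$

Move the path to $\operatorname{Im}\omega=y/\sigma^2$. For small $a_0$, the rectangle stays in $|h\omega|\le2\rho$. On its vertical sides the numerator has modulus at most $\exp(-\sigma^2\rho^2/(2h^2))\le n^{-3}$. On the new horizontal side the numerator is the positive number

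$$\exp\big(-y^2/(2\sigma^2)-\sigma^2(\operatorname{Re}\omega)^2/2\big),$$

and $1/\hat k$ is within $1/4$ of one. This proves (24).

In particular, $0\le g\le2p$ on $J$. Put $u=k_h*(g\mathbf 1_J)\ge0$. Then $|u-p|\le n^{-2}$ where $p\ge2\tau$, and $u\le C\tau\mathbf 1_{[-R,R]}$ elsewhere. Hence $\int u\le1+CR\tau$. Equations (4) and (7) give

$$\mu_n(u/f)=\int u+\int_JDg\le1+CR\tau. \tag{25}$$

Take a smooth $0\le\zeta\le1$ that vanishes on $[0,2]$ and equals one on $[3,\infty)$. Define

$$\chi_1=\zeta(p/\tau),\qquad v=\chi_1\Big(\frac pf-1\Big),\qquad Q=\int\chi_1\frac{(p-f)^2}{f}.$$

By Lemma 1 and the bounds on $p^{(j)}$, the function $v$ is tame and $\|v\sqrt p\|_2^2\le CQ$.

On the support of $\chi_1$ we have $f\ge\kappa\tau\ge\kappa/n$. So (25) gives $\mu_n(\chi_1p/f)\le1+CR\tau$. Since $\mu_n(\chi_1)\ge1-CR\tau$, we get $\mu_n(v)\le CR\tau$. On the other hand,

$$\mu(v)=Q+\int\chi_1(p-f)\ge Q-CR\tau .$$

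Lemma 2(b) and $R\tau=o(\varepsilon^2)$ now yield

$$Q/\varepsilon^2\le CB_n\big((Q/\varepsilon^2)^{q/2}+1\big).$$

Thus $Q/\varepsilon^2$ is bounded in probability, uniformly in $h$ and $f$. On the support of $\chi_1$ we have $(1+x^2)f\le C(1+x^2)p\le C$. Hence $\|f-p\|_*^2\le CQ+o(\varepsilon^2)$, which proves the first assertion.

Taking $h=a_0/\sqrt{\log n}$ gives the upper bound for $E_n$. For the lower bound, suppose exactly one component has the least variance $\sigma^2$. Then $|\hat p(\omega)|\ge\kappa\exp(-\sigma^2\omega^2/2)$ for large $|\omega|$. In particular, $p$ is not a mixture of any $k_h$. Choose $h_1$ small and $A_1$ large, and put $\gamma=1/(6m)$. There are four ranges of bandwidths.

- For $h\ge h_1$, the error is at least $\Delta(h_1)>0$.
- For $A_1/\sqrt{\log n}\le h\le h_1$, it is at least $\kappa n^{-1/3}$ by (21).
- For $n^{\gamma-1}\le h\le A_1/\sqrt{\log n}$, it is at least $T_n(A_1n/\sqrt{\log n})^{-\alpha}$.
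- For $h\le n^{\gamma-1}$, it is at least $\kappa n^{-1/3}$ by (22).

Theorem 1 completes the proof. ∎

**Remark:** The weight $1+x^2$ is needed for Hardy's inequality in Lemma 3, but it is not the source of the exponent. Let $h\le1$. If $p$ has compact support, then $\|f-p\|_*$ is comparable to $\|f-p\|_2$. If $p$ is a finite gaussian mixture, then with probability tending to one $\|f-p\|_*\le C\sqrt{\log n}\,\|f-p\|_2+1/n$.

### A Few Baum Welch Steps Instead of the Limit

One Baum Welch step for $M_K$ replaces $c_j$ by $c_j(1+D(x_j))$, where $D$ is formed from the current estimator. Let $f_r$ be the estimator after $r$ steps from equal weights, so that $f_0$ is the Parzen estimator.

Each step removes two orders of bias. The mechanism is that of multiplicative bias correction, see M. C. Jones, O. Linton and J. P. Nielsen, *Biometrika* 82, 1995; M. Di Marzio and C. C. Taylor, *Biometrika* 91, 2004. We prove the version needed for comparison with Theorem 3.

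**Theorem 4:** Let $p$ be a finite mixture of normal densities. Fix an integer $r\ge0$, and take $h=n^{-1/(4r+5)}$. With probability tending to one,

$$\|f_r-p\|_*\le n^{-(2r+2)/(4r+5)}(\log n)^C .$$

**Proof:** The weights after $j$ steps are $w_j(x_i)/n$, where

$$w_0=1,\qquad f_j=k_h*(w_j\mu_n),\qquad w_{j+1}=w_j\cdot k_h*(\mu_n/f_j).$$

Define deterministic functions $\bar w_j,\bar f_j$ by replacing $\mu_n$ with $\mu$.

Write $\phi=\mathcal O(h^a)$ if $\phi$ and each of its derivatives are bounded by $h^a$ times a power of $\log n$, on every interval $|x|\le A\sqrt{\log n}$ with $A$ fixed. Put $T\phi=k_h*(p\phi)/p$. The kernel is even, and $|p^{(i)}|\le C_i(1+|x|)^ip$. Taylor's formula therefore shows that $\phi=\mathcal O(h^a)$ implies

$$k_h*\phi-\phi=\mathcal O(h^{a+2}),\qquad T\phi-\phi=\mathcal O(h^{a+2}).$$

Let $\rho_j=\bar f_j/p=T\bar w_j$. We claim that $\bar w_j=1+\mathcal O(h^2)$ and $\rho_j=1+\mathcal O(h^{2j+2})$. This holds for $j=0$. If it holds for $j$, put $\phi=1/\rho_j-1$. Then $\bar w_{j+1}=\bar w_j(1+k_h*\phi)$, and

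$$\rho_{j+1}=\rho_j+\phi+\mathcal O(h^{2j+4})=1+\frac{(\rho_j-1)^2}{\rho_j}+\mathcal O(h^{2j+4}).$$

This proves the claim.

Now let $\phi$ be one of the functions $\bar w_j$ or $1/\bar f_j$, $j\le r$, and suppose $Np(x)\ge L^3$. Then $\phi$ is positive and varies by a bounded factor on $[x-h,x+h]$. So $k_h*(\phi\mu_n)(x)$ is a sum of independent nonnegative terms, each at most $C/(Np(x))$ times the mean of the sum. By Chernoff's inequality,

$$\frac{k_h*(\phi\mu_n)(x)}{k_h*(\phi\mu)(x)}=1+O\Big(\frac L{\sqrt{Np(x)}}\Big)$$

outside an event of probability $2\exp(-\kappa L^2)$. A polynomially fine grid makes this uniform in $x$.

Positive convolutions, products and reciprocals preserve small relative errors up to constants. By induction, therefore,

$$f_r/\bar f_r=1+O\big(L/\sqrt{Np}\big)\quad\text{on }\{Np\ge C_rL^3\}.$$

This set contributes at most $(\log n)^C(h^{4r+4}+1/N)$ to $\|f_r-p\|_*^2$.

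Inequality (8) shows that every iterate satisfies (6), and hence (23). The remaining set thus contributes at most $(\log n)^C/N^2$. Since $1/N=h^{4r+4}$, the theorem follows. ∎

The exponent in Theorem 4 exceeds $\alpha$ as soon as $r\ge m/2$. For normal data and the two spline kernels of Micchelli and Olsen, the errors in $\|\cdot\|_*$ compare as follows, each method having its own bandwidth.

| Estimator | $m=1$ | $m=2$ |
|---|---|---|
| Parzen (upper bound) | $n^{-2/5}$ | $n^{-2/5}$ |
| One Baum Welch step (upper bound) | $n^{-4/9}(\log n)^C$ | $n^{-4/9}(\log n)^C$ |
| Maximizer of $M_K$ or $P_K$, best bandwidth (exact order) | $n^{-2/5}(\log n)^{1/5}$ | $n^{-3/7}(\log n)^{3/14}$ |

For both kernels, the first Baum Welch step attains a rate that the maximum likelihood estimator cannot reach at any bandwidth.
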